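# Efficiently Controllable Perceptual Lossy Compression and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For squared error and the Wasserstein-2 perception index, one minimum-MSE (MMSE) encoder and an interpolation of two decoders attain the whole distortion-perception (D-P) curve. In particular, perfect perception costs exactly 3 dB. These results place no limit on computation. In this paper, we determine what remains of them when the source and the codec are circuits of polynomial size. We prove that every efficient D-P curve has a normal form, given by two numbers and one monotone function. If one-way functions exist, every curve of this form occurs, so the characterization is complete. There are then sources on which no efficient encoder is optimal at two different slopes of the curve. There are also sources on which the MMSE codec is efficient, yet any fixed improvement in perception forces every efficient codec to raise its rate or distortion by an arbitrarily large polynomial factor. The assumption is necessary: the two-decoder scheme can be made efficient whenever MMSE coding can, if and only if one-way functions do not exist. The same condition is equivalent to the 3 dB law against efficient discriminators.

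## 1. Introduction

Distortion and perceptual quality compete in lossy compression (Blau & Michaeli, 2019). Yan, Wen and Liu (2022) solved this tradeoff for mean squared error (MSE) and squared Wasserstein-2 distance. If $D_d$ is the least MSE at a given rate, the least MSE at perception level $P$ is

$$D(P)=D_d+\big(\sqrt{D_d}-\sqrt P\big)_+^2. \tag{1}$$

One MMSE encoder is optimal for all $P$. It is paired with the decoder $\alpha G_d+(1-\alpha)G_p$, where $G_d$ is the MMSE decoder and $G_p$ samples the source conditionally on the message. Thus $D(0)=2D_d$, which is the 3 dB law of Yan et al. (2021).

The purpose of this result is to guide the design of neural codecs. Yan et al. (2022) report that $G_p$ is difficult to train on complex data, and their Remark 5 notes that a real decoder has finite capacity. This raises a question that (1) does not answer. Suppose that the source has a small generative model and a small optimal MMSE codec. Which D-P curve can small codecs attain?

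Hardness of posterior sampling does not settle this question, because in compression the encoder is ours to choose. It sees a real sample and can send whatever helps the decoder produce another one. A lower bound has to exclude every such cooperation.

We obtain the following results.

- **A complete characterization of efficient D-P curves.** Every such curve has a normal form in which (1) is the special case with no computational obstruction (Theorem 1). This needs no hardness assumption. If one-way functions exist, every normal form occurs, and each slope of the curve may need its own encoder (Theorem 2).
- **A polynomial cost of perception.** If one-way functions exist, then for every $k$ there is a source with an efficient optimal MMSE codec of rate $R$ and distortion 1, on which any fixed gain in perception requires rate or distortion $\Omega(R^k)$ (Theorem 3). This holds even with shared randomness.
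- **An equivalence.** The two-decoder scheme is always efficiently realizable from an efficient MMSE codec exactly when one-way functions do not exist. The 3 dB law holds against efficient discriminators under exactly the same condition (Theorem 4).

The closest earlier hardness result is that of Gupta et al. (2024), who show from one-way functions that posterior sampling given a noisy linear measurement is intractable. Our results differ in three ways. *1)* Their measurement is fixed, whereas our bounds cover every efficient encoder. *2)* Our decoder need not approximate a posterior, since only its marginal output law is constrained. *3)* We identify all possible tradeoff curves and show that the assumption is necessary.

## 2. Related Works

### 2.1. Distortion-Perception Tradeoff

The factor of two at perfect perception is due to Blau & Michaeli (2019) as an upper bound, and to Yan et al. (2021) and Theis & Agustsson (2021) as an equality. Freirich et al. (2021) proved the interpolation principle for restoration. Zhang et al. (2021) introduced universal representations, which serve many perception levels with one encoder. Wagner (2022) and Qu et al. (2025) characterized the effect of common randomness, and the latter showed that it can destroy universality. Chen & Khisti (2026) survey this theory. These results do not restrict the complexity of the codec.

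Hamdi et al. (2025) replace the divergence by computable critics and show that suitably chosen codebooks then need no common randomness. Their codes are not required to be efficient. In Theorem 4, both the codec and the discriminator are efficient, and the discriminator may depend on the codec.

### 2.2. Compression and Computational Hardness

For lossless compression, hardness is closely tied to one-way functions (Haitner et al., 2022; Zimand, 2024). Our separations concern perception, and they hold even when ordinary compression is easy.

We use several known ideas. A short hash leaves much entropy in its input that no efficient algorithm can resample; this is the *inaccessible entropy* of Haitner et al. (2009). Dithering is a standard way to preserve a distribution under quantization (Li et al., 2011). Goldreich (1990) showed that a gap between statistical and computational closeness of samplable laws is equivalent to the existence of pseudorandom generators. The proof of Theorem 1 starts from the variance decomposition and re-encoding argument behind (1).

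## 3. Theory for Efficiently Controllable D-P Tradeoff

### 3.1. Efficient Perceptual Lossy Compression

All objects are indexed by $n$ in an infinite set $I\subseteq\mathbb N$, and limits are taken along $I$. *Efficient* means computable by randomized circuits of size $\mathrm{poly}(n)$. This includes networks of polynomial size and precision, however they are trained. Vectors are stored in fixed point. Rounding real constants to $\mathrm{poly}(n)$ bits changes our estimates by $o(1)$, and we suppress it. Logarithms are in base 2.

A *source* is an efficiently samplable random vector $X=X_n$ together with a rate $R=R_n$, where $\|X\|$ and $R$ are polynomially bounded. A *codec* is an encoder $E$ and a decoder $G$ with independent private randomness. The message $Z=E(X)$ is a binary string with $\mathbb E|Z|\le R+O(1)$. For the output $Y=G(Z)$, put

$$D_n=\mathbb E\|X-Y\|^2,\qquad P_n=W_2^2(p_X,p_Y).$$

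Let $D_d$ be the infimum of $\limsup D_n$ over all codecs, and let $D_e\ge D_d$ be the infimum over efficient codecs. We assume $D_e<\infty$. The case $D_e=D_d$ means that MMSE coding is efficient.

Let $K$ be the closure of the set of pairs $(D,P)$ for which some efficient codec has $\limsup D_n\le D$ and $\limsup P_n\le P$. This set is convex, since one flag bit mixes two codecs. Define the efficient D-P curve and its unconstrained form by

$$D_{\rm eff}(P)=\inf\{D:(D,P)\in K\},\qquad L(\lambda)=\inf_{(D,P)\in K}(D+\lambda P).$$

By convexity, $D_{\rm eff}(P)=\sup_{\lambda\ge0}[L(\lambda)-\lambda P]$, so $L$ determines the curve. The weight $\lambda$ corresponds to the interpolation factor $\alpha=1/(1+\lambda)$.

To exclude sequences that alternate between unrelated problems, we consider only *regular* sources: $K$ and $D_d$ do not change when $I$ is replaced by an infinite subset. Every sequence has a regular subsequence. Indeed, enumerate the rational targets, restrict to an infinite subset achieving the current target whenever one exists, and diagonalize. For a regular source,

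$$\liminf D_n\ge D_d\ \text{ for all codecs},\qquad \liminf(D_n+\lambda P_n)\ge L(\lambda)\ \text{ for efficient codecs}. \tag{2}$$

We say that *one-way functions exist* if, on some infinite index set, there is a family of deterministic polynomial-size circuits that every efficient algorithm inverts on uniform inputs with only negligible probability. Negligible means $n^{-\omega(1)}$.

### 3.2. Characterization of Efficient D-P Curves

**Theorem 1.** *For every source there is a nonincreasing function $b:(0,\infty)\to[0,D_e]$ such that*

$$L(\lambda)=D_e+\int_0^\lambda\left[b(s)+\frac{(D_d-b(s))_+}{(1+s)^2}\right]ds\qquad(\lambda\ge0). \tag{3}$$

The proof estimates the conditional mean of an arbitrary decoder by running it repeatedly, and then rescales the fluctuation around that mean. Each efficient codec thereby generates a whole arc of efficient codecs, and these arcs constrain the shape of $L$. The details are in Appendix A.

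The next result shows that there are no further constraints.

**Theorem 2.** *Assume that one-way functions exist. Let $0\le D_d\le D_e<\infty$, and let $b:(0,\infty)\to[0,D_e]$ be nonincreasing. There is a source with these values of $D_d$ and $D_e$ for which the following hold.*

*i) Its function $L$ is given by (3).*

*ii) Let $0<\lambda_1<\lambda_2$, with $b$ not constant on $(\lambda_1,\lambda_2)$. There is $\gamma>0$ such that any two efficient codecs with the same encoder satisfy*

$$\liminf\sum_{j=1}^2\big(D_n^{(j)}+\lambda_jP_n^{(j)}\big)\ge L(\lambda_1)+L(\lambda_2)+\gamma.$$

The source has many pieces, each protected by the hash of a long key. A decoder can reproduce a piece realistically only if it receives the key. The bits for the keys must be saved on a separate pseudorandom part, where saving bits increases distortion but does not harm perception. The key lengths therefore set a distortion price for each piece, and we choose these prices to match $b$. The proof is in Appendices B and C.

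**Remark 1.** *Wherever $L$ is differentiable, the optimal perception level at weight $\lambda$ is*

$$P=b(\lambda)+\alpha^2\big(D_d-b(\lambda)\big)_+.$$

*Yan et al. (2022) obtain $P=\alpha^2D_d$. Thus $b$ measures the residual variance that an optimal efficient codec leaves unsynthesized. The case $D_e=D_d$, $b\equiv0$ is (1).*

**Remark 2.** *The integrand in (3) is at least $D_d/(1+s)^2$. The 3 dB law is therefore replaced by*

$$D_{\rm eff}(0)\ge D_e+D_d.$$

*If one-way functions exist and $D_e>0$, every value in $[D_e+D_d,\infty]$ occurs. To see this, take $b=D_e$ on an initial interval and $b=0$ afterwards.*

**Remark 3.** *If efficient codecs attain (1) at a single $P<D_d$, they attain it at every $P$. Indeed, the unconstrained form of (1) is $L^*(\lambda)=D_d(1+\frac{\lambda}{1+\lambda})$. By (3), $L-L^*$ is nonnegative and nondecreasing. Contact makes it vanish at some $\lambda>0$ or in the limit $\lambda\to\infty$. Then $D_e=D_d$ and $b$ vanishes near zero, so $b\equiv0$.*

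## 4. The Complexity of Perfect Perceptual Decoding

### 4.1. A Polynomial Gap in Rate and Distortion

Theorem 2 concerns one prescribed rate. We next show that extra rate need not remove the obstruction.

**Theorem 3.** *Assume that one-way functions exist, and let $k\ge2$ be an integer. There is a source with $R_n\ge n$ and $D_d=D_e=1$ such that every efficient encoder-decoder pair, with any average message length $R_n'$ and with or without shared randomness, satisfies*

$$P_n+\frac{R_n'+4D_n}{R_n^k}\ge1-o(1). \tag{4}$$

The proof is in Appendix D.

**Remark 4.** *On this source, an efficient MMSE codec attains $(D,P)=(1,1)$, and an unrestricted codec attains $(2,0)$ at the same rate. An efficient codec that reaches even $P=0.99$ needs rate or distortion $\Omega(R_n^k)$. No training objective can avoid this, since the bound applies to every polynomial-size network.*

### 4.2. Equivalence with the Absence of One-Way Functions

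In adversarial training, the judge of realism is also a small network. For $k>0$, consider efficient codecs whose output every efficient test distinguishes from $X$ with advantage at most $n^{-k}$, for all large $n$. Take the infimum of $\limsup D_n$ over these codecs, and let $D_{\rm adv}$ be the supremum of this quantity over $k$.

**Theorem 4.** *The following are equivalent.*

*i) One-way functions do not exist.*

*ii) For every source with $D_e=D_d$ and every $\varepsilon>0$, there are an efficient encoder and efficient decoders $G_d,G_p$ such that, for every $\alpha\in[0,1]$, the decoder $\alpha G_d+(1-\alpha)G_p$ has*

$$\limsup D_n\le\big(1+(1-\alpha)^2\big)(D_d+\varepsilon),\qquad \limsup P_n\le\alpha^2(D_d+\varepsilon).$$

*iii) Every source satisfies $D_{\rm adv}=2D_e$.*

*Moreover, if one-way functions exist, then $D_{\rm adv}=D_e=D_d=1$ for a scaled string of independent uniform bits, and $D_{\rm adv}=\infty$ for the source of Theorem 3.*

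The proof is in Appendix E.

**Remark 5.** *The two inequalities in the 3 dB law fail for different reasons. The upper bound requires inverting the encoder, which hashing prevents. The lower bound requires inverting the decoder, which pseudorandomness prevents.*

## 5. Examples

Table 1 evaluates (3) in several cases. Each occurs for some source if one-way functions exist.

**Table 1.** Efficient D-P curves with $D_e=1$.

| $D_d$ | $b(s)$ | Resulting tradeoff |
|---|---|---|
| 1 | $0$ | The curve (1), with $D_{\rm eff}(0)=2$ |
| 1 | Constant $\beta\in(0,1)$ | $1+(\sqrt{1-\beta}-\sqrt{P-\beta})^2$ on $[\beta,1]$; no $P<\beta$ is attainable |
| 1 | $\mathbf 1\{s<\tau\}$ | $D_{\rm eff}(0)=2+\tau^2/(1+\tau)$ |
| 1 | $(1+s)^{-2}$ | $D_{\rm eff}(0)=8/3$; no efficient encoder is optimal at two positive weights |
| 0 | $0$ | $D_{\rm eff}\equiv1$, so perception is free |

## 6. Conclusion

We gave a normal form for the D-P curves of efficient codecs and showed that it is exhaustive if one-way functions exist. Under that assumption, the universality of the MMSE encoder, the sufficiency of two decoders and the 3 dB law all fail. Without one-way functions, the two-decoder scheme is efficient whenever MMSE coding is.

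The hard sources are cryptographic constructions, and we make no claim that natural images behave like them. They show that a guarantee for efficient perceptual coding needs more than a good generative model and a good MMSE codec. We have not determined which curves with $D_e>D_d$ occur when one-way functions do not exist.

## A. Proof of Theorem 1

Since $P_n\le D_n$, we have $(D_e,D_e)\in K$. Hence $L$ is concave and nondecreasing, with $L(0)=D_e$ and $L(\lambda)\le(1+\lambda)D_e$. Its right derivative $L'$ is nonincreasing and takes values in $[0,D_e]$.

Put $\sigma(s)=s^2/(1+s)$. This is a convex increasing bijection of $(0,\infty)$, so $s$ is a concave function of $\sigma$. We first prove that

$$L(s)-D_ds\quad\text{is a concave function of }\sigma(s). \tag{5}$$

Fix $\lambda,\varepsilon>0$ and an efficient codec with $\limsup(D_n+\lambda P_n)\le L(\lambda)+\varepsilon$. Given $Y$, draw $X'\sim p_X$ from an optimal coupling, so that $\mathbb E\|X'-Y\|^2=P_n$. Let $\bar Y=\mathbb E[Y|Z]$ and $U=Y-\bar Y$, and define

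$$m=\mathbb E\|X-\bar Y\|^2,\quad v=\mathbb E\|U\|^2,\quad q=\mathbb E\|X'-\bar Y\|^2,\quad c=\mathbb E\langle X'-\bar Y,U\rangle.$$

Given $Z$, the vector $U$ is centered and independent of $X$. Therefore $Y_t=\bar Y+tU$ satisfies

$$\mathbb E\|X-Y_t\|^2=m+t^2v,\qquad \mathbb E\|X'-Y_t\|^2=q-2tc+t^2v. \tag{6}$$

In particular, $m+v=D_n$ and $\sqrt q\le\sqrt{P_n}+\sqrt v$, so $m,v,q$ are bounded.

The conditional law of $Z$ given $X'$ is an encoder of the same average length, though possibly an inefficient one. With the decoder $\bar Y$, it has distortion $q$. By (2),

$$\liminf q\ge D_d. \tag{7}$$

Put $a=c^2/v\le q$. For $s>0$, the first expression in (6) plus $s$ times the second is minimized at $t=sc/((1+s)v)$. If $v=0$, take $a=t=0$. The minimum is

$$F_n(s)=m+sq-a\sigma(s).$$

Comparison with $t=1$ gives $F_n(\lambda)\le D_n+\lambda P_n$.

This minimum is efficiently attainable up to $o(1)$. Let $\hat G(Z)$ be the average of $n$ fresh runs of $G(Z)$, and output $tY+(1-t)\hat G(Z)$. This adds $(1-t)^2v/n$ to each expression in (6), which is $o(1)$ because $t^2v\le a$. A nonzero $v$ is at least $2^{-\mathrm{poly}(n)}$, so $t$ can be stored in the circuit. Hence (2) gives $L(s)\le\liminf F_n(s)$ for every $s>0$.

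Pass to a subsequence on which $m,q,a$ converge, and let $F$ be the limit of $F_n$. Then $F\ge L$ everywhere and $F(\lambda)\le L(\lambda)+\varepsilon$. By (7),

$$F(s)-D_ds=m+(q-D_d)s-a\sigma(s)$$

is concave in $\sigma$. As $\lambda$ and $\varepsilon$ were arbitrary, $L(s)-D_ds$ is an infimum of concave functions of $\sigma$. This proves (5).

Now $\sigma'(s)=1-(1+s)^{-2}\in(0,1)$. By (5), the function

$$\psi(s)=D_d+\frac{L'(s)-D_d}{\sigma'(s)}$$

is nonincreasing. Set $b=\min\{L',\psi\}$. This function is nonincreasing and at most $D_e$. It is nonnegative because its limit at infinity equals $\lim L'\ge0$.

If $L'(s)\ge D_d$, then $b(s)=L'(s)\ge D_d$. Otherwise $b(s)=\psi(s)<D_d$, and $L'(s)=D_d-(D_d-b(s))\sigma'(s)$. In both cases $L'(s)$ equals the integrand in (3). ∎

## B. Tools for the Remaining Proofs

We use three published results.

**(F1)** If one-way functions exist, there are an infinite index set and a polynomial $\kappa=\kappa(n)\ge n$ with the following property. For every polynomially bounded $\ell\ge\kappa$, there are deterministic circuits of size $\mathrm{poly}(n,\ell)$,

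$$g:\{0,1\}^\kappa\to\{0,1\}^\ell,\qquad h:\{0,1\}^\ell\to\{0,1\}^\kappa,$$

such that:

- Efficient tests distinguish $g(\xi)$, for uniform $\xi$, from a uniform string with negligible advantage (Håstad et al., 1999).
- Given a uniform $w$, efficient algorithms find $w'\ne w$ with $h(w')=h(w)$ with negligible probability (Rompel, 1990).

For the second statement, extend a universal one-way hash function by tree hashing (Naor & Yung, 1989; Bellare & Rogaway, 1997), and include its key in both the input and the output. The key length grows only logarithmically in $\ell$, so one polynomial $\kappa$ suffices.

**(F2)** Suppose that one-way functions do not exist. Let $f$ be a deterministic polynomial-size circuit family, let $\xi$ be uniform, and let $k>0$. There is an efficient algorithm $\mathrm{Inv}$ such that $(\mathrm{Inv}(f(\xi)),f(\xi))$ is within total variation distance $n^{-k}$ of $(\xi,f(\xi))$ for all large $n$ (Impagliazzo & Luby, 1989).

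These reductions work at each security parameter separately, so they apply on any infinite index set. In particular, if the least circuit size in (F2) were not polynomially bounded, it would be superpolynomial on an infinite set, and we would obtain a one-way function there.

**(F3)** For every message length $\ell$ and every $\eta>0$, there is a binary code of length $\mathrm{poly}(\ell/\eta)$ for which encoding, and listing all codewords that agree with a given word in a fraction at least $(1+\eta)/2$ of the positions, take time $\mathrm{poly}(\ell/\eta)$ (Sudan et al., 2001).

Apply (F3) with $\eta=1/n$, and write the codeword of $u$ as a unit vector $\phi(u)\in\{\pm d^{-1/2}\}^d$. For $v$ in the cube $[-d^{-1/2},d^{-1/2}]^d$, let

$$\mathcal L(v)=\{u:\langle v,\phi(u)\rangle\ge1/n\}.$$

This list has polynomial size and is efficiently computable. Indeed, $\sqrt d\,v$ is the average, over $z\in[-1,1]$, of the sign vectors $\mathrm{sign}(\sqrt d\,v-z\mathbf 1)$. There are at most $d+1$ of these, and each member of $\mathcal L(v)$ is found by list decoding one of them. Also,

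$$u\notin\mathcal L(v)\quad\Longrightarrow\quad\|\phi(u)-v\|^2\ge1-2/n+\|v\|^2. \tag{8}$$

A *piece* with weights $\Gamma,\omega>0$ is a vector

$$x=\big(\Gamma h(w),\ \sqrt\omega\,\phi(w,r)\big).$$

We call $w$ its *key*, $h(w)$ its *header*, and the second block its *body*. The string $r$ may be empty. The key is efficiently recoverable from $x$.

Let $y$ be a reconstruction with body $\sqrt\omega\,v$. In lower bounds we clip $v$ to the cube, which does not increase the distance from $y$ to any piece. Define three events:

- $A$: some member of $\mathcal L(v)$ has key $w$.
- $B$: $(w,r)\in\mathcal L(v)$.
- $C$: some member of $\mathcal L(v)$ has a key different from $w$ with hash $h(w)$.

**Lemma 1.** *Let $x'$ be another piece of the same format, built from $(w',r')$, and let $\lambda\ge0$.*

*(a) If $h(w')\ne h(w)$, then $\|x-y\|^2+\lambda\|x'-y\|^2\ge\Gamma^2\frac{\lambda}{1+\lambda}$.*

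*(b) If $h(w')=h(w)$ and neither $A$ nor $C$ occurs, then $\|x-y\|^2$ and $\|x'-y\|^2$ are both at least $\omega(1-2/n)$.*

*(c) If $B$ does not occur, then $\|x-y\|^2+\lambda\|x'-y\|^2\ge\omega\big(1-\frac2n+\frac{\lambda}{1+\lambda}\big)$.*

*Proof.* Any vectors satisfy $\|z_1-z\|^2+\lambda\|z_2-z\|^2\ge\frac{\lambda}{1+\lambda}\|z_1-z_2\|^2$. Applying this to the first blocks gives (a). In (b), neither $(w,r)$ nor $(w',r')$ belongs to the list, so (8) applies to both. For (c), apply (8) to $(w,r)$ and use $\|v\|^2+\lambda\|\phi(w',r')-v\|^2\ge\frac{\lambda}{1+\lambda}$. ∎

We need two standard entropy bounds. If $\mathbb E|Z|\le\mathrm{poly}(n)$, conditioning on the length gives

$$H(Z)\le\mathbb E|Z|+O(\log n). \tag{9}$$

Next, let $w$ be uniform on $\ell$ bits and independent of the decoder's randomness $S$. Suppose that $w$ lies with probability $p$ in a polynomial-size list determined by $(Z,S)$. Conditioning on this event gives $H(w|Z,S)\le(1-p)\ell+O(\log n)$, so

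$$I(w;Z|S)\ge p\ell-O(\log n). \tag{10}$$

For private randomness, the left side equals $I(w;Z)$.

Finally, put $\rho=\lceil\log n\rceil$ and $N=2^\rho-1$.

**Lemma 2.** *Let $V\in\{0,1\}^{JN}$ be random, and let $\hat V$ be computed from $Z$ with private randomness. For large $n$,*

$$H(V|Z)\le\rho\,\mathbb E\|V-\hat V\|^2+3J.$$

*Proof.* For $\rho\ge10$, the binary entropy satisfies $H_2(p)\le\rho p(1-p)+3\cdot2^{-\rho}$. To check this, assume $p\le1/2$ and use $H_2(p)\le p\log(e/p)$. If $p\ge1/\rho$, then $\log(e/p)\le\rho/2$, which suffices. If $p<1/\rho$, then $\rho p(1-p)\ge(\rho-1)p$, and

$$\max_{p>0}\,[p\log(e/p)-(\rho-1)p]=2^{1-\rho}\log e<3\cdot2^{-\rho}.$$

Apply the inequality to each bit conditionally on $Z$, and sum. The expected conditional variance of a bit is at most its MSE. ∎

Let $\mathcal H$ be the product of $J$ binary Hamming codes of length $N$. It has dimension $J(N-\rho)$. Its nearest-codeword map $Q$ is efficient, changes at most $J$ bits, and satisfies $Q(c\oplus z)=c\oplus Q(z)$ for $c\in\mathcal H$.

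To *dither* a string $V$, the encoder draws a fresh seed $\xi'$ and sends it with $c'=Q(V\oplus g(\xi'))$. The decoder outputs $c'\oplus g(\xi')$. This uses $JN-J\rho+\kappa$ bits and changes at most $J$ bits of $V$.

**Lemma 3.** *(a) If $V=c\oplus g(\xi)$, with $c\in\mathcal H$ and $\xi$ independent and uniform, then the output has exactly the law of $V$. (b) If $V$ is uniform, efficient tests distinguish the output from $V$ with negligible advantage.*

*Proof.* In (a), $c'=c\oplus Q(g(\xi)\oplus g(\xi'))$ is uniform on $\mathcal H$ and independent of $\xi'$. In (b), replace $g(\xi')$ by a uniform string $z$. Then $V\oplus z$ is independent of $z$, so $Q(V\oplus z)\oplus z$ is uniform. Now apply (F1). ∎

## C. Proof of Theorem 2

If $D_e=0$, take a constant source. Assume $D_e>0$, and write $\Phi(\lambda)$ for the right side of (3). We first express $\Phi$ as an integral of choices between two costs, and then build a source that presents the encoder with these choices.

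**Decomposing $\Phi$.** For $0<\beta\le D_e$, define

$$\tau(\beta)=\sup\{s>0:b(s)\ge\beta\},\qquad\chi(\beta)=\mathbf 1\{\beta\le D_d\},\qquad e_\beta(s)=s-\chi(\beta)\frac{s}{1+s},$$

with $\sup\emptyset=0$ and $e_\beta(\infty)=\infty$. The function $\tau$ is nonincreasing, and each $e_\beta$ is strictly increasing with $e_\beta(0)=0$. We claim that

$$\Phi(\lambda)=\int_0^{D_e}\Big[1+\lambda+\min\{0,\ e_\beta(\tau(\beta))-e_\beta(\lambda)\}\Big]d\beta. \tag{11}$$

Both sides equal $D_e$ at zero. The derivative of the integrand in $\lambda$ is 1 for $\lambda<\tau(\beta)$ and $\chi(\beta)/(1+\lambda)^2$ for $\lambda>\tau(\beta)$. At a continuity point $\lambda$ of $b$, the first case holds for $\beta<b(\lambda)$ and the second for $\beta>b(\lambda)$. Fubini's theorem gives (11).

**The source.** Divide each nonempty interval among $(0,D_d]$ and $(D_d,D_e]$ into $n$ equal parts. Let part $i$ have length $\omega_i$ and right endpoint $\beta_i$. Put

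$$\chi_i=\chi(\beta_i),\quad e_i=e_{\beta_i},\quad\tau_i=\min\{\tau(\beta_i),n\},\quad\pi_i=e_i(\tau_i)+1-\chi_i.$$

Then $0\le\pi_i\le n+1$, and

$$\pi_i+\chi_i\Big(1+\frac{\lambda}{1+\lambda}\Big)=1+\lambda+e_i(\tau_i)-e_i(\lambda). \tag{12}$$

Set

$$T=n^2\kappa,\qquad\Lambda=\rho T,\qquad\theta=\lceil\sqrt\rho\,\rceil,\qquad R=\theta TN+(\theta+2)n\kappa.$$

The source is the concatenation of the following independent parts.

- The *reservoir* is $V/\sqrt T$. Here $V$ consists of $\theta n$ independent groups, each distributed as in Lemma 3(a) with $J=n\kappa$. Thus $V$ has $\theta TN$ bits.
- For each $i$, there is a piece with $\Gamma=n$ and weight $\omega_i$. Its key is $w_i=g(\xi_i)$ for a uniform seed, and has length $\ell_i=\kappa+\lceil\Lambda\omega_i\pi_i\rceil$. Its string $r_i$ is uniform on $nR$ bits if $\chi_i=1$, and empty otherwise.

There are at most $2n$ pieces, and all sizes and norms are polynomial.

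**The unrestricted MMSE.** An unrestricted encoder can send $V$ and a seed for every key within rate $R$. The decoder sets the bodies with $\chi_i=1$ to zero and reproduces everything else. The distortion is $\sum_i\chi_i\omega_i=D_d$.

Conversely, for any codec and any piece with $\chi_i=1$, applying (9) and (10) to $r_i$ gives

$$\Pr[B_i]=O(1/n), \tag{13}$$

uniformly in $i$. Lemma 1(c) with $\lambda=0$ then gives distortion at least $D_d-o(1)$. So the unrestricted MMSE has the prescribed value.

**Achievability.** Fix $\lambda>0$, let $n>\lambda$, and put $t=\lambda/(1+\lambda)$. Call piece $i$ *open* if $\tau_i<\lambda$, and *closed* otherwise. The encoder sends all headers and the keys of the open pieces. The total length $\ell$ of these keys satisfies

$$\ell/\Lambda=\sum_{\rm open}\omega_i\pi_i+o(1)=O(1).$$

The encoder dithers $\nu=\lceil n\ell/\Lambda\rceil$ groups of the reservoir and sends the others verbatim. For large $n$ we have $\nu\le\theta n$. Each dithered group saves $\Lambda/n$ bits and needs a seed, so the message length is at most

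$$\theta TN-\nu\Lambda/n+\nu\kappa+2n\kappa+\ell\le R.$$

The reservoir contributes distortion at most $\nu/n$. By Lemma 3(a), its law is reproduced exactly.

The decoder reproduces all headers and treats the bodies as follows.

- For a closed piece, it outputs zero. Distortion and perception are each at most $\omega_i$.
- For an open piece with $\chi_i=0$, it outputs the exact body.
- For an open piece with $\chi_i=1$, it outputs $t\sqrt{\omega_i}\,\phi(w_i,r_i')$ with a fresh uniform $r_i'$. Conditionally independent copies of a vector have nonnegative expected inner product, so the distortion is at most $\omega_i(1+t^2)$. Coupling with the piece built from $(w_i,r_i')$ bounds the perception by $\omega_i(1-t)^2$.

The reconstructed parts are independent, so these couplings combine to give

$$D_n\le\sum_{\rm closed}\omega_i+\sum_{\rm open}\omega_i\big[\pi_i+\chi_i(1+t^2)\big]+o(1),\qquad
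P_n\le\sum_{\rm closed}\omega_i+\sum_{\rm open}\omega_i\chi_i(1-t)^2.$$

These are Riemann sums of bounded, piecewise monotone functions, so both converge. Since $t^2+\lambda(1-t)^2=\lambda/(1+\lambda)$, equations (11) and (12) give $L(\lambda)\le\Phi(\lambda)$.

**Converse.** Take one efficient encoder, two efficient decoders, and weights $\lambda_1,\lambda_2>0$. The decoders and weights may coincide. Clip the reconstructed bodies to their cubes and the reservoir coordinates to $[0,T^{-1/2}]$.

Let $A_i,B_i,C_i$ now mean that the corresponding event occurs on piece $i$ for at least one of the two decoders. Put $a_i=\Pr[A_i]$, and let $\Delta_j$ be the reservoir distortion of decoder $j$.

Consider an *ideal experiment* in which every output of $g$ used to generate the source is replaced by an independent uniform string, with the same codecs. The quantities $a_i$, $\Pr[C_i]$, $\Delta_j$ and $\mathbb E|Z|$ are expectations of polynomially bounded, efficiently computable statistics of these strings. By a hybrid argument, they change negligibly. This holds uniformly in $i$, since a circuit may be given the worst index for each $n$.

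In the ideal experiment, $w_i$ is uniform. An algorithm given $w_i$ can sample the rest of the source, run the codecs and compute the lists. On $C_i$, it finds a second preimage of $h(w_i)$. By (F1), $\max_i\Pr[C_i]$ is negligible in the ideal experiment, and hence in the real one.

Also in the ideal experiment, $V$ and all the keys are independent and uniform. Therefore

$$I(V;Z)+\sum_iI(w_i;Z)\le H(Z)\le R+O(\log n).$$

Lemma 2 gives $I(V;Z)\ge\theta TN-\Lambda\Delta_j-3\theta T$. Inequality (10) gives $I(w_i;Z)\ge a_i\ell_i-O(\log n)$. The quantities $\theta T$, $(\theta+2)n\kappa$ and $n\log n$ are all $o(\Lambda)$. Dividing by $\Lambda$, we obtain

$$\Delta_j\ge\sum_ia_i\omega_i\pi_i-o(1). \tag{14}$$

This inequality transfers to the real experiment, in which we work from now on.

Couple the output of decoder $j$ optimally with a real sample $X'$. The coupling need not be efficient, because Lemma 1 holds for every possible value of $X'$. For piece $i$, exclude $C_i$, and also exclude $B_i$ if $\chi_i=1$. By the above and (13), the excluded event has probability $o(1)$, uniformly in $i$.

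Outside that event, Lemma 1 bounds the contribution of piece $i$ to $\|X-Y\|^2+\lambda_j\|X'-Y\|^2$ as follows.

- If $A_i$ fails, (a) and (b) give at least $\omega_i(1+\lambda_j)(1-2/n)$ for large $n$.
- If $A_i$ occurs, the contribution is at least $\omega_i\chi_i\big(1-\frac2n+\frac{\lambda_j}{1+\lambda_j}\big)$. This is (c) when $\chi_i=1$ and is trivial otherwise.

Take expectations, add (14), and use (12) and $\sum_i\omega_i=D_e$. The result is

$$D_n^{(j)}+\lambda_jP_n^{(j)}\ge\sum_i\omega_i\Big[1+\lambda_j+a_i\big(e_i(\tau_i)-e_i(\lambda_j)\big)\Big]-o(1). \tag{15}$$

Minimizing each term over $a_i\in[0,1]$ gives a Riemann sum for (11). Thus $L=\Phi$ on $(0,\infty)$, and continuity gives $L(0)=D_e$. All the bounds hold on every infinite subset of indices, and $L$ determines $K$, so the source is regular. This proves i).

For ii), the numbers $a_i$ in (15) are the same for both decoders. Sum (15) over $j$ and subtract the separate termwise minima. Every remaining term is nonnegative. If $\lambda_1<\tau_i<\lambda_2$, the remaining term is

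$$\omega_i\Big[a_i\big(e_i(\tau_i)-e_i(\lambda_1)\big)+(1-a_i)\big(e_i(\lambda_2)-e_i(\tau_i)\big)\Big]. \tag{16}$$

Choose $\lambda_1<s_1<s_2<\lambda_2$ with $b(s_1)>b(s_2)$. Every $\beta_i\in(b(s_2),b(s_1))$ has $\tau_i\in[s_1,s_2]$ for large $n$. For these indices, (16) is at least $\delta\omega_i$, where $\delta>0$ depends only on $\lambda_1,\lambda_2,s_1,s_2$. Hence ii) holds with $\gamma=\delta\,(b(s_1)-b(s_2))$. ∎

## D. Proof of Theorem 3

Let $R=\kappa$ and $\ell=\Gamma=\kappa^k$. Take the single piece

$$X=\big(\Gamma h(w),\ \phi(w)\big),\qquad w\text{ uniform on }\{0,1\}^\ell.$$

Sending $h(w)$ and reconstructing the body as zero is efficient and has distortion 1. For any encoder-decoder pair with polynomial average length $R_n'$, (9) and (10) give

$$\Pr[A]\le R_n'/\ell+o(1). \tag{17}$$

This also holds with shared randomness, which we include in $S$. At rate $R+O(1)$ the right side is $o(1)$, so (8) gives distortion at least $1-o(1)$. Thus $D_d=D_e=1$.

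Now let the pair be efficient. By (F1), $\Pr[C]$ is negligible. Couple its output optimally with a real sample whose key is $w'$. Lemma 1(a) with $\lambda=1$, together with $P_n\le D_n$, gives

$$\Pr[h(w')\ne h(w)]\le2(D_n+P_n)/\Gamma^2\le4D_n/\ell.$$

By Lemma 1(b),

$$P_n\ge1-2/n-\Pr[A]-\Pr[C]-\Pr[h(w')\ne h(w)].$$

Combining these bounds with (17) proves (4). It also shows that $K=[1,\infty)^2$ on every infinite subset of indices, so the source is regular. ∎

## E. Proof of Theorem 4

Fix a box containing the support of $X$, and a polynomial $M=M(n)$ that bounds $n$, $R$ and the diameter of the box. We clip decoder outputs to this box. Clipping is efficient and fixes $X$, so it preserves indistinguishability and does not increase distortion.

**i) implies ii).** Take an efficient codec $(E,G_d)$ with distortion $D_n\le D_e+\varepsilon$ for large $n$. Fixing the decoder's best coins makes $G_d$ deterministic. Let $X_p$ be an independent copy of $X$ given $Z$, and put $\tilde X=\mathbb E[X|Z]$. For $Y_\alpha=\alpha G_d(Z)+(1-\alpha)X_p$, orthogonality gives

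$$\begin{aligned}
\mathbb E\|X-Y_\alpha\|^2&=\big(1+(1-\alpha)^2\big)\mathbb E\|X-\tilde X\|^2+\alpha^2\,\mathbb E\|\tilde X-G_d(Z)\|^2\\
&\le\big(1+(1-\alpha)^2\big)D_n,\\
W_2^2(p_X,p_{Y_\alpha})&\le\mathbb E\|X_p-Y_\alpha\|^2=\alpha^2D_n.
\end{aligned}$$

Apply (F2) to the map from the coins of the source and encoder to $Z$. Running the source sampler on the recovered coins gives an efficient decoder $G_p$. For any prescribed inverse polynomial $\delta\le M^{-3}$, we can make $(Z,G_p(Z))$ lie within total variation distance $\delta$ of $(Z,X_p)$.

The same bound holds after adjoining $X$, because $X$ is conditionally independent of either output given $Z$. Replacing $X_p$ by $G_p(Z)$ therefore changes the two estimates by at most $\delta M^2=o(1)$. This proves ii).

**i) implies iii).** The preceding construction with $\alpha=0$ applies to every source and gives $D_{\rm adv}\le2D_e$.

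For the reverse inequality, choose $k$ with $n^{-k}\le M^{-5}$ for large $n$. Take an efficient codec with bounded distortion and distinguishing advantage at most $n^{-k}$. Write $D_n=m+v$ and define $\hat G$ as in Appendix A. The efficient codec $(E,\hat G)$ has distortion $m+v/n$, so (2) gives $\liminf m\ge D_e$.

Apply (F2) to the map from all the coins of the experiment to $Y$. This gives an efficient $E'$ such that $(Y,E'(Y))$ is within total variation distance $M^{-6}$ of $(Y,Z)$. Let $E''$ be $E'$ with every message longer than $M^4$ replaced by the empty string. Since $\Pr[|Z|>M^4]=O(M^{-3})$,

$$\mathbb E\|Y-\hat G(E''(Y))\|^2\le v(1+1/n)+o(1),\qquad\mathbb E|E''(Y)|\le R+O(1).$$

Both statistics are efficiently computable from $Y$ and bounded by $M^4$. Replacing $Y$ by $X$ changes their expectations by at most $M^4n^{-k}=o(1)$. Hence $(E'',\hat G)$ is an efficient codec for $X$ with distortion at most $v+o(1)$, and $\liminf v\ge D_e$. Thus $D_{\rm adv}\ge2D_e$.

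**If one-way functions exist, ii) and iii) fail.** Theorem 3 contradicts ii). It remains to verify the two examples in the statement, either of which contradicts iii).

The support of the source in Appendix D is efficiently recognizable: decode the body and recompute the piece. An output indistinguishable from $X$ therefore lies in the support with probability $1-o(1)$. If the distortion is bounded, its header also equals $h(w)$ with probability $1-o(1)$. When both hold, its key is $w$ or a second preimage, so $A$ or $C$ occurs. At rate $R+O(1)$, both events have probability $o(1)$. This contradiction shows that $D_{\rm adv}=\infty$.

Finally, let $T=n^2\kappa$, let $V$ be uniform on $TN$ bits, and take

$$X=V/\sqrt T,\qquad R=T(N-\rho)+\kappa,$$

passing to a regular subsequence if necessary. For every codec, (9) and Lemma 2 give

$$\rho T-\kappa-O(\log n)\le H(V|Z)\le\rho TD_n+3T.$$

Hence $D_d\ge1$. Dithering $V$ with $J=T$ is efficient, uses $R$ bits, and has distortion at most 1. By Lemma 3(b), efficient tests distinguish its output from $X$ with negligible advantage. Therefore $D_{\rm adv}=D_e=D_d=1$. ∎
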